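# Lopsided convergence of bivariate functions: a direct proof of the stability of maxinf-points

Claude

*Autonomous unpublished manuscript*

**Abstract** Jofré and Wets showed that, under ancillary-tight lopsided convergence of finite-valued bivariate functions, the inf-projections hypo-converge and cluster points of maxinf-points are maxinf-points of the limit. We prove this from the definitions, with two inequalities and one compactness argument. No lemma and no part of the theory of epi-convergence is needed. The proof also shows that their assumption on the domains of the inf-projections holds automatically.

**Keywords** Lopsided convergence · Maxinf-points · Ancillary tightness · Hypo-convergence

**Mathematics Subject Classification** 49J45 · 90C31 · 90C47

## 1 Stability of maxinf-points

Variational inequalities, fixed point problems and equilibrium problems can often be written as the maximization of $\inf_{y\in D}F(x,y)$ over $x\in C$. The solutions are the *maxinf-points* of $F$. When $F$ is replaced by approximations $F^\nu$, one wants the maxinf-points of the $F^\nu$ to cluster only at those of $F$.

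Attouch and Wets [1] introduced lopsided convergence for this purpose, and Bagh [2] adapted it to control problems. Jofré and Wets [8] reformulated it for finite-valued functions on varying domains and added a condition called ancillary tightness. Their main result [8, Theorems 3 and 4] says that, under these conditions and provided the inf-projections have non-empty domains, the inf-projections hypo-converge and the maxinf-points are stable. Royset and Wets extended the theory to metric spaces [12] and to domains that are not products [13].

The proof in [8] is a reduction to univariate theory. One observes that suitable slices $F^\nu(x^\nu,\cdot)$ epi-converge, and applies a theorem on the convergence of infimums [8, Theorem 2]. One then calls on a sequential description of epi-convergence [8, Lemma 1, Proposition 2] and a theorem on the convergence of minimizers [8, Theorem 1]. To our knowledge, later treatments keep this reduction; see [6, Sect. 5] for a recent instance involving dual functions.

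The reduction can be dropped. One half of the definition bounds the inf-projections from above, the other half bounds them from below, and all the conclusions can be read off these two bounds. The slices need not even converge (Example 1).

The ingredients are classical. The upper bound is the one in [8], with its cases merged. The lower bound uses the standard compactness argument for $\Gamma$-limits, see [5, Chap. 7] and [10, Chap. 7, Sect. E], which also underlies [8, Theorem 2]. Treating the two semicontinuity properties of a marginal function separately goes back at least to Berge [3]; see [4, 9] for perturbed problems. In the univariate case, tightness is known to keep the limiting infimum above $-\infty$ [11, Theorem 3.7(d)]. What this note contributes is a shorter arrangement of these ideas.

Section 2 contains the theorem and its complete proof. Sections 3 and 4 draw consequences and are not needed for that proof.

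## 2 Lopsided convergence

Let $F:C\times D\to\mathbb R$ and $F^\nu:C^\nu\times D^\nu\to\mathbb R$, where $C,C^\nu\subset\mathbb R^n$ and $D,D^\nu\subset\mathbb R^m$ are non-empty. The *inf-projection* of $F$ is

$$g(x)=\inf_{y\in D}F(x,y)\quad\text{if }x\in C,\qquad g(x)=-\infty\quad\text{if }x\notin C,$$

and $g^\nu$ is obtained from $F^\nu$ in the same way. These functions never take the value $\infty$. A maxinf-point of $F$ is a maximizer of $g$ on $C$.

Throughout, $N$ denotes an infinite subset of $\mathbb N$, and a subscript $N$ indicates a limit along $N$. The *hypograph* of $g$ is $\operatorname{hypo}g=\{(x,\alpha)\in\mathbb R^n\times\mathbb R\mid \alpha\le g(x)\}$. The $g^\nu$ *hypo-converge* to $g$ if every cluster point of a sequence of points of the sets $\operatorname{hypo}g^\nu$ lies in $\operatorname{hypo}g$, and every point of $\operatorname{hypo}g$ is the limit of such a sequence. Restricting the functions to the sets where they are finite, as in [8], does not change their hypographs.

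**Definition 1** (ancillary-tight lop-convergence, [8]) The $F^\nu$ *lop-converge* to $F$ if the following two conditions hold.

**(a)** Whenever $x^\nu\in C^\nu$, $x^\nu\to_N x$ and $y\in D$, there are $y^\nu\in D^\nu$ with $y^\nu\to_N y$ such that

$$\limsup\nolimits_N F^\nu(x^\nu,y^\nu)\le F(x,y)\ \text{ if }x\in C,\qquad F^\nu(x^\nu,y^\nu)\to_N-\infty\ \text{ if }x\notin C.$$

**(b)** For each $x\in C$ there are $u^\nu\in C^\nu$ with $u^\nu\to x$ such that, whenever $y^\nu\in D^\nu$ and $y^\nu\to_N y$,

$$\liminf\nolimits_N F^\nu(u^\nu,y^\nu)\ge F(x,y)\ \text{ if }y\in D,\qquad F^\nu(u^\nu,y^\nu)\to_N\infty\ \text{ if }y\notin D.$$

The convergence is *ancillary-tight* if each sequence $u^\nu$ in (b) can be chosen to satisfy also:

**(t)** For every $\varepsilon>0$ there is a compact set $B$ such that, for all large $\nu$,

$$\inf_{y\in D^\nu\cap B}F^\nu(u^\nu,y)\le g^\nu(u^\nu)+\varepsilon .$$

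The index sets $N$ are left implicit in [8]. Remark 1 shows that this is how the definition must be read.

**Theorem 1** (convergence of inf-projections and maxinf-points) *Suppose the $F^\nu$ lop-converge ancillary-tightly to $F$.*

(i) *The function $g$ is finite on $C$, and the $g^\nu$ hypo-converge to $g$.*

(ii) *Let $x^\nu\in C^\nu$, $\nu\in N$, be maxinf-points of the $F^\nu$, or more generally satisfy $g^\nu(x^\nu)+\delta^\nu\ge\sup g^\nu$ with $\delta^\nu\to_N0$. If $x^\nu\to_N\bar x$, then $\bar x$ is a maxinf-point of $F$ and $g^\nu(x^\nu)\to_N g(\bar x)$.*

*Proof* **Upper bound.** Whenever $x^\nu\in C^\nu$ and $x^\nu\to_N x$,

$$\limsup\nolimits_N g^\nu(x^\nu)\le g(x).\tag{1}$$

Indeed, $g^\nu(x^\nu)\le F^\nu(x^\nu,y^\nu)$ for the points $y^\nu$ supplied by (a). So the left side is at most $F(x,y)$ for every $y\in D$ if $x\in C$, and it is $-\infty$ otherwise.

**Lower bound.** Let $x\in C$, take $u^\nu$ as in (b) and (t), and put $\ell=\liminf g^\nu(u^\nu)$. By (1), $\ell<\infty$. Given $\varepsilon>0$, condition (t) provides a compact set $B$ and, for large $\nu$, points $y^\nu\in D^\nu\cap B$ with

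$$F^\nu(u^\nu,y^\nu)<\max\{g^\nu(u^\nu),-\nu\}+2\varepsilon .$$

Choose $N$ along which $g^\nu(u^\nu)$ tends to $\ell$ and $y^\nu$ tends to some point $y$. The right side then tends to $\ell+2\varepsilon<\infty$, so (b) forces $y\in D$ and

$$g(x)\le F(x,y)\le\ell+2\varepsilon .$$

Since $F(x,y)$ is real, $\ell>-\infty$. Since $\varepsilon$ is arbitrary, $\ell\ge g(x)$. Together with (1), this gives

$$g^\nu(u^\nu)\to g(x)\in\mathbb R.\tag{2}$$

**Conclusion.** If points $(x^\nu,\alpha^\nu)\in\operatorname{hypo}g^\nu$ converge to $(x,\alpha)$ along some $N$, then $\alpha\le g(x)$ by (1). If $(x,\alpha)\in\operatorname{hypo}g$, then $x\in C$. By (2), the points $(u^\nu,\min\{\alpha,g^\nu(u^\nu)\})$ lie in $\operatorname{hypo}g^\nu$ for large $\nu$ and converge to $(x,\alpha)$. This proves (i).

In (ii), take any $x\in C$ and its sequence $u^\nu$. Since $g^\nu(u^\nu)\le g^\nu(x^\nu)+\delta^\nu$, (2) and (1) yield

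$$-\infty<g(x)\le\liminf\nolimits_N g^\nu(x^\nu)\le\limsup\nolimits_N g^\nu(x^\nu)\le g(\bar x).\tag{3}$$

Hence $\bar x$ lies in $C$ and maximizes $g$. Taking $x=\bar x$ gives the convergence of the values. □

Theorem 1 contains Theorems 3 and 4 of [8]. Those theorems also assume that $\{g>-\infty\}$ and, for large $\nu$, the sets $\{g^\nu>-\infty\}$ are non-empty. By (2), this is automatic.

*Remark 1* (subsequences) The theorem is false if either (a) or (b) is imposed only for $N=\mathbb N$.

*Detail* Let $S^\nu=\{0\}$ for odd $\nu$ and $S^\nu=\{0,1\}$ for even $\nu$. A convergent sequence that takes a point from every $S^\nu$ is eventually $0$. Let $C=D=\{0\}$ and $F=0$.

With $C^\nu=S^\nu$, $D^\nu=\{0\}$ and $F^\nu(x,y)=x$, conditions (b) and (t) hold, and (a) holds for $N=\mathbb N$. Yet the maxinf-points cluster at $1\notin C$.

With $C^\nu=\{0\}$, $D^\nu=S^\nu$ and $F^\nu(x,y)=-y$, conditions (a) and (t) hold, and (b) holds for $N=\mathbb N$. Yet $g^\nu(0)$ alternates between $0$ and $-1$. □

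*Remark 2* (what the proof uses) The proof is valid word for word in metric spaces. It also never uses the requirement $y^\nu\to_N y$ in (a). In [8], that requirement is what makes the slices epi-converge. The next example shows that the present argument applies where the reduction to epi-convergent slices does not.

*Example 1* (slices without an epi-limit) Let $C=C^\nu=\{0\}$, $D=D^\nu=[0,1]$ and $F=0$. Put $F^\nu(0,y)=y$ for odd $\nu$ and $F^\nu(0,y)=1-y$ for even $\nu$.

*Detail* Conditions (b) and (t) hold, and so does the inequality in (a) if $y^\nu$ alternates between $0$ and $1$. The proof of Theorem 1 therefore applies. The epigraphs of the slices alternate between two different closed sets, so they have no limit. □

## 3 Tight convergence and extended real values

Tightness in the first variable gives convergence of the optimal values, as in [8, Theorem 5].

**Corollary 1** (approximating maxinf-points) *Suppose the $F^\nu$ lop-converge ancillary-tightly to $F$. Suppose also that for every $\varepsilon>0$ there is a compact set $A$ with $\sup_{C^\nu\cap A}g^\nu\ge\sup g^\nu-\varepsilon$ for all large $\nu$. Then $\sup g^\nu\to\sup g$, and every maxinf-point $\bar x$ of $F$ is the limit of points $u^\nu\in C^\nu$ with $\sup g^\nu-g^\nu(u^\nu)\to0$.*

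*Proof* By (2), $\liminf_\nu\sup g^\nu\ge\sup g$. Let $\varepsilon>0$ and let $\alpha$ be a real number with $\alpha+\varepsilon<\limsup_\nu\sup g^\nu$. For infinitely many $\nu$ there is $x^\nu\in C^\nu\cap A$ with $g^\nu(x^\nu)>\alpha$. A subsequence converges, so (1) gives $\alpha\le\sup g$. Hence $\sup g^\nu\to\sup g$. The last assertion is (2) at $x=\bar x$. □

Conversely, under the assumptions of Theorem 1 alone, the existence of such points $u^\nu\to\bar x$ implies $\sup g^\nu\to g(\bar x)$, by part (ii).

The argument also handles infinite values; compare [8, Theorems 6 and 7].

**Proposition 1** (extended real-valued functions) *Let $F,F^\nu:\mathbb R^n\times\mathbb R^m\to[-\infty,\infty]$, with inf-projections $g,g^\nu$ taken over $\mathbb R^m$. Suppose that:*

(a′) *whenever $x^\nu\to x$ and $y\in\mathbb R^m$, there are $y^\nu\to y$ with $\limsup F^\nu(x^\nu,y^\nu)\le F(x,y)$;*

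(b′) *whenever $g(x)>-\infty$, there are $u^\nu\to x$ that satisfy* (t) *with $D^\nu=\mathbb R^m$, and such that $\liminf F^\nu(u^\nu,y^\nu)\ge F(x,y)$ for every convergent sequence $y^\nu\to y$.*

*Then the $g^\nu$ hypo-converge to $g$, and Theorem 1(ii) holds with $C=C^\nu=\mathbb R^n$.*

*Proof* A sequence that converges along $N$ can be completed by setting it equal to its limit off $N$. So (a′) and (b′) hold along subsequences, and (1) follows as before.

Let $g(x)>-\infty$. The inequality $\ell\ge g(x)$ is trivial if $\ell=\infty$. Otherwise the lower-bound argument applies, using only the indexes with $g^\nu(u^\nu)<\infty$. Thus $g^\nu(u^\nu)\to g(x)\in(-\infty,\infty]$.

The concluding step is unchanged, with $x$ ranging over $\{g>-\infty\}$. If that set is empty, every point maximizes $g$, and (1) gives the convergence of the values. □

## 4 Limits of Ky Fan functions

Let $K\subset\mathbb R^n$ be non-empty, compact and convex. Call $G:K\times K\to\mathbb R$ a *Ky Fan function* if it is upper semicontinuous in its first variable and convex in its second. Fan's inequality [7] states that if such a function satisfies $G(x,x)\ge0$ on $K$, then $G(\hat x,\cdot)\ge0$ on $K$ for some $\hat x\in K$. The following statement includes [8, Theorem 9].

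**Corollary 2** (Fan's inequality in the limit) *Let $F^\nu:C^\nu\times C^\nu\to\mathbb R$ be Ky Fan functions on non-empty compact convex sets, lop-converging ancillary-tightly to $F:C\times C\to\mathbb R$. Then each $F^\nu$ has a maxinf-point, and any cluster point $\bar x$ of a sequence of such points is a maxinf-point of $F$. If, in addition, $F^\nu(x,x)\ge0$ on $C^\nu$ for all $\nu$, then $F(\bar x,\cdot)\ge0$ on $C$.*

*Proof* As an infimum of upper semicontinuous functions, $g^\nu$ is upper semicontinuous on the compact set $C^\nu$, so it attains its maximum there. Under the additional assumption, this maximum is non-negative by Fan's inequality. Now apply Theorem 1(ii). □
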